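\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,xspace}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\w}{\bm{w}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\br}{\bm{r}}
\newcommand{\bs}{\bm{s}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cat}{\mathrm{cat}}
\newcommand{\integer}{\mathrm{int}}
\newcommand{\cont}{\mathrm{cont}}
\newcommand{\fea}{\text{\normalfont\scshape fea}}
\newcommand{\infe}{\text{\normalfont\scshape inf}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\mads}{\textsf{MADS}\xspace}
\newcommand{\catmads}{\textsf{CatMADS}\xspace}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

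\title{Clarke stationarity of \catmads from a single descent inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\catmads is a direct search method for constrained blackbox problems with categorical, integer and continuous variables.
Its convergence theorem states that generalized directional derivatives are nonnegative on the hypertangent cone at a refined point.
The result concerns the objective function when this point is feasible, and the constraint violation function when it is not.
This paper proves both statements at once, from the definitions and with one inequality.
The proof needs no preliminary theorem on refining directions, no continuity of the generalized derivative with respect to the direction, and no earlier convergence result.
The statement on the objective function requires feasible poll centers, a condition that the original proof uses tacitly.
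A linear problem in one variable shows that the statement is false without it.
\end{abstract}

\noindent
{\small\textbf{Keywords.} Blackbox optimization, mixed variables, mesh adaptive direct search, progressive barrier, Clarke stationarity.}

\section{Introduction}
\label{sec:intro}

When the functions of an optimization problem come from a simulation, an algorithm may have nothing to work with but their values.
Direct search methods compare these values at nearby points, and their analysis turns failed comparisons into optimality conditions.
The \catmads method of Audet, Diouane, Hall\'e-Hannan, Le~Digabel and Tribes~\cite{CatMADS} brings categorical variables into the Mesh Adaptive Direct Search (\mads) algorithm~\cite{AuDe2006} with the progressive barrier (PB)~\cite{AuDe2009}.
This work gives a short proof of its main convergence result~\cite[Theorem~3]{CatMADS}.

\subsection*{Notation}

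The notation follows~\cite{CatMADS}.
Bold letters stand for vectors, the subscript $(k)$ is an iteration number, and the superscripts $\cat$, $\integer$ and $\cont$ identify the types of variables.
The norm is Euclidean, and $\mathcal{B}(\bu;\epsilon)$ is the open ball with center $\bu$ and radius $\epsilon$.

\subsection{Scope}

The problem under study is
\[
    \min_{\x\in\Omega} f(\x),
    \qquad
    \Omega := \{\x\in\X \,:\, g_j(\x)\le 0,\ j\in J\},
\]
where $J$ is finite and $f,g_j:\X\to\R\cup\{+\infty\}$.
A point $\x=(\x^\cat,\x^\integer,\x^\cont)$ lies in the product $\X=\X^\cat\times\X^\integer\times\X^\cont$, with $\X^\cat$ finite, $\X^\integer\subseteq\mathbb{Z}^{n^\integer}$ and $\X^\cont\subseteq\R^{n^\cont}$.
The first two factors carry the discrete topology.
Infeasibility is measured on $\X$ by
\[
    h(\x) := \sum_{j\in J}\bigl(\max\{0,g_j(\x)\}\bigr)^2,
\]
which vanishes exactly on $\Omega$.

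\subsection{Objectives, contributions and organization}

The first objective is to shorten the proof of the convergence theorem.
If the theorem failed in some direction, then every short step in a nearby direction, taken near the refined point, would be a success.
Dense refining directions force one of the unsuccessful iterations to try such a step.
The proof of Theorem~\ref{thm:main} consists of these two observations.

The second objective is to make one hypothesis explicit.
The PB polls around a feasible and an infeasible incumbent, and part~i) of~\cite[Theorem~3]{CatMADS} does not say which of them forms the refining subsequence.
Its proof is for the feasible one: it applies the hypertangent property of the feasible set at the poll centers, and it invokes~\cite[Corollary~3.4]{AuDe2009}, a result on feasible incumbents.
Theorem~\ref{thm:main} states this condition, and Proposition~\ref{prop:counter} shows that part~i) is false without it.
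The statement is otherwise unchanged.

Earlier proofs are reviewed in Section~\ref{sec:related}, and the rules of the algorithm are recalled in Section~\ref{sec:framework}.
Section~\ref{sec:convergence} contains the definitions, the proof and the counterexample.
Section~\ref{sec:discussion} compares the proof with its predecessors.

\subsection{Related work}
\label{sec:related}

In~\cite{CatMADS}, the discrete variables are fixed along a refining subsequence, and the conclusion is then drawn from results for continuous variables in~\cite{AuLeTr2016} and~\cite[Corollary~3.4, Theorem~3.5 and Corollary~3.6]{AuDe2009}.
These results follow the two-stage scheme of Audet and Dennis~\cite{AuDe2006}.
The first stage passes to the limit in difference quotients along unsuccessful iterations, and shows that the generalized derivative is nonnegative in each hypertangent refining direction.
The second stage reaches the other directions by density, once the derivative has been shown to be continuous in the direction on the hypertangent cone.
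A theorem on refining directions is also the starting point in the survey~\cite{DzRiRoZe}, in the stochastic PB~\cite{DzKoLe}, and in the recent mesh-free methods~\cite{ADS,ADSPB}.
For a linesearch method with bound constraints, Fasano, Liuzzi, Lucidi and Rinaldi~\cite{FaLiLuRi2014} apply density to the search directions themselves.
They extract a subsequence of directions that tends to a prescribed one, and pass to the limit along it.

The ingredients used below are classical.
The Lipschitz comparison of two nearby directions goes back to Clarke~\cite{Clarke1983} and appears throughout the works above.
The stability of descent under perturbations of the point and of the direction underlies the directionally Lipschitzian functions of Rockafellar~\cite{Rock1980}, which Vicente and Cust\'odio~\cite{ViCu2012} applied to direct search.
For smooth functions, the success of short steps along descent directions is a standard argument~\cite{KoLeTo2003}.
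The contribution of this work is to arrange these ideas so that one use of the Lipschitz comparison proves the whole theorem.

\section{The \catmads framework}
\label{sec:framework}

An iteration of \catmads consists of an optional search, quantitative and categorical polls, an optional extended poll, and an update.
Only the quantitative poll and the classification of the iterations play a role in the proof.

\subsection{Quantitative poll and mesh}

At iteration $k$, the quantitative poll around a center $\x_{(k)}$ keeps the categorical component fixed.
It adds $\diag(\bm{\delta}_{(k)})\bm{d}$ to the other two components, for each $\bm{d}=(\bm{d}^\integer,\bm{d}^\cont)$ in a positive spanning set $\mathcal{D}_{(k)}$ of integer vectors attached to that center.
Points outside $\X$ are discarded.
The vector $\bm{\delta}_{(k)}$ holds the mesh sizes, and the steps are bounded by the frame sizes:
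\begin{equation}
    -\bm{\Delta}_{(k)} \le \diag(\bm{\delta}_{(k)})\,\bm{d} \le \bm{\Delta}_{(k)}.
    \label{eq:frame}
\end{equation}
Both sizes come from the granular mesh~\cite{AuLeTr2019}.
The mesh size of an integer variable is at least one.
The sizes of a continuous variable are
\begin{equation}
    \Delta = a\times 10^{b}
    \quad\text{and}\quad
    \delta = 10^{\,b-|b-b_0|},
    \qquad a\in\{1,2,5\},\ b\in\mathbb{Z},
    \label{eq:sizes}
\end{equation}
where $b_0$ is the initial exponent.
An increase or a decrease moves $\Delta$ to the adjacent value of this form.

\subsection{Constraint handling with the progressive barrier}

The poll centers are the two incumbents, whenever they exist.
The feasible incumbent $\x_\fea$ minimizes $f$ over the known feasible points.
The infeasible incumbent $\x_\infe$ minimizes $f$ over the known points with $0<h\le h^{\max}_{(k)}$.
The barrier $h^{\max}_{(k)}$ starts at $+\infty$, and each update sets it to the violation of a known infeasible point.

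An iteration is \emph{dominating} if a trial point $\y$ is feasible with $f(\y)<f(\x_\fea)$.
It is also dominating if $\y$ is infeasible with $f(\y)\le f(\x_\infe)$ and $h(\y)\le h(\x_\infe)$, at least one inequality being strict.
Failing this, the iteration is \emph{improving} if a trial point satisfies $0<h(\y)<h(\x_\infe)$, and it is \emph{unsuccessful} if none does.
The sizes are respectively increased, kept and decreased.
A poll is interrupted only at a dominating iteration.
Hence, at an unsuccessful iteration, no poll point $\y\in\X$ satisfies either of the conditions
\begin{align}
    &\y\in\Omega \ \text{ and } \ f(\y)<f(\x_\fea), \label{eq:success_f}\\
    &0<h(\y)<h(\x_\infe). \label{eq:success_h}
\end{align}

\section{Convergence analysis}
\label{sec:convergence}

The analysis has three parts.
Section~\ref{sec:refining} recalls refining subsequences and directions, Section~\ref{sec:calculus} proves the theorem, and Section~\ref{sec:counter} examines infeasible poll centers with a feasible limit.

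\subsection{Refining subsequences and directions}
\label{sec:refining}

\begin{definition}[Refining subsequence and refined point~\cite{CatMADS}]
\label{def:refining}
Let $K$ be an infinite set of unsuccessful iterations.
Poll centers $\{\x_{(k)}\}_{k\in K}$ form a \emph{refining subsequence} with \emph{refined point} $\x_\star\in\X$ if, along $K$, one has $\x_{(k)}\to\x_\star$ and $\|\bm{\delta}_{(k)}\|^2\to n^\integer$, and the categorical neighborhoods and their sizes converge.
\end{definition}

The condition on the neighborhoods is not used here.
After finitely many indices are dropped from $K$, the centers have the same categorical and integer components as $\x_\star$.
Since the integer mesh sizes are at least one, the continuous ones tend to zero.
Their exponents $b$ in~\eqref{eq:sizes} thus tend to $-\infty$, and so
\begin{equation}
    \lim_{k\in K}\bm{\Delta}_{(k)}^\cont=\bm{0}.
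    \label{eq:vanish}
\end{equation}

\begin{definition}[Refining direction~\cite{AuDe2006,CatMADS}]
\label{def:direction}
A nonzero vector $\br\in\R^{n^\cont}$ is a \emph{refining direction} of $\{\x_{(k)}\}_{k\in K}$ if there are an infinite set $L\subseteq K$ and poll directions $(\bm{0},\bm{d}_{(k)}^\cont)\in\mathcal{D}_{(k)}$, $k\in L$, whose steps $\bs_{(k)}:=\diag(\bm{\delta}_{(k)}^\cont)\,\bm{d}_{(k)}^\cont$ satisfy
$\lim_{k\in L}\bs_{(k)}/\|\bs_{(k)}\|=\br/\|\br\|$.
\end{definition}

\subsection{Nonsmooth calculus and stationarity}
\label{sec:calculus}

Fixing the discrete components at those of $\x_\star$ gives the restrictions
\[
    f_\star(\w):=f(\x_\star^\cat,\x_\star^\integer,\w)
    \quad\text{and}\quad
    h_\star(\w):=h(\x_\star^\cat,\x_\star^\integer,\w),
\]
as well as the continuous feasible set $\Lambda_\star:=\{\w\in\X^\cont : h_\star(\w)=0\}$.
In what follows, $(\varphi,C)$ stands for $(f_\star,\Lambda_\star)$ if $\x_\star\in\Omega$, and for $(h_\star,\X^\cont)$ otherwise.

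\begin{definition}[Hypertangent cone~\cite{Clarke1983,Rock1980}]
\label{def:hypertangent}
The \emph{hypertangent cone} $T_C^H(\x_\star)$ consists of the vectors $\bv\in\R^{n^\cont}$ for which some $\epsilon>0$ satisfies
\[
    \w+t\bu\in C
    \quad\text{for all }\
    \w\in C\cap\mathcal{B}(\x_\star^\cont;\epsilon),\ \ \bu\in\mathcal{B}(\bv;\epsilon),\ \ t\in(0,\epsilon).
\]
\end{definition}

\begin{definition}[Generalized directional derivative~\cite{Clarke1983,Jahn2007}]
\label{def:derivative}
If $\varphi$ is Lipschitz near $\x_\star^\cont$, its \emph{generalized directional derivative} in the direction $\bv\in T_C^H(\x_\star)$ is
\[
    \varphi^\circ(\x_\star^\cont;\bv)
    :=\limsup_{\substack{\w\to\x_\star^\cont,\ t\searrow 0\\ \w\in C,\ \w+t\bv\in C}}
    \frac{\varphi(\w+t\bv)-\varphi(\w)}{t}.
\]
\end{definition}

The convergence theorem can now be stated and proved.

\begin{theorem}[Convergence of \catmads, {\cite[Theorem~3]{CatMADS}}]
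\label{thm:main}
Consider a refining subsequence $\{\x_{(k)}\}_{k\in K}$ of \catmads with the PB, with refined point $\x_\star$, whose normalized refining directions are dense in the unit sphere of $\R^{n^\cont}$.
\begin{enumerate}
    \item[i)] If $\x_\star$ and the centers $\x_{(k)}$, $k\in K$, belong to $\Omega$, and $f_\star$ is Lipschitz near $\x_\star^\cont$, then $f_\star^\circ(\x_\star^\cont;\bv)\ge 0$ for every $\bv\in T_{\Lambda_\star}^H(\x_\star)$.
    \item[ii)] If $\x_\star\in\X\setminus\Omega$ and $h_\star$ is Lipschitz near $\x_\star^\cont$, then $h_\star^\circ(\x_\star^\cont;\bv)\ge 0$ for every $\bv\in T_{\X^\cont}^H(\x_\star)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\varphi^\circ(\x_\star^\cont;\bv)<-\gamma<0$ for some $\bv\in T_C^H(\x_\star)$, which is then nonzero.
Let $\lambda$ be a Lipschitz constant of $\varphi$ near $\x_\star^\cont$.
By Definitions~\ref{def:hypertangent} and~\ref{def:derivative}, there is an open neighborhood $W$ of $(\x_\star^\cont,0,\bv)$ such that, for all $(\w,t,\bu)\in W$ with $\w\in C$ and $t>0$, the points $\w+t\bu$ and $\w+t\bv$ lie in $C$ and
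\begin{equation}
    \varphi(\w+t\bu)
    \ \le\ \varphi(\w+t\bv)+\lambda t\|\bu-\bv\|
    \ \le\ \varphi(\w)-t\bigl(\gamma-\lambda\|\bu-\bv\|\bigr)
    \ <\ \varphi(\w).
    \label{eq:descent}
\end{equation}

By density, some refining direction $\br$ with $\|\br\|=\|\bv\|$ has $(\x_\star^\cont,0,\br)\in W$.
Write its steps as $\bs_{(k)}=t_{(k)}\bu_{(k)}$, $k\in L$, with $t_{(k)}:=\|\bs_{(k)}\|/\|\bv\|$.
Then $\bu_{(k)}\to\br$, and $t_{(k)}\to0$ by~\eqref{eq:frame} and~\eqref{eq:vanish}, so that $(\x_{(k)}^\cont,t_{(k)},\bu_{(k)})\in W$ for large $k\in L$.
Since $\x_{(k)}^\cont\in C$, the poll point $\y=(\x_\star^\cat,\x_\star^\integer,\x_{(k)}^\cont+\bs_{(k)})$ satisfies
\[
    \y^\cont\in C
    \quad\text{and}\quad
    \varphi(\y^\cont)<\varphi(\x_{(k)}^\cont).
\]
In case~i), $\x_{(k)}=\x_\fea$ and this is~\eqref{eq:success_f}.
In case~ii), $h_\star$ is positive near $\x_\star^\cont$ by continuity, so for large $k$ one has $\x_{(k)}=\x_\infe$ and~\eqref{eq:success_h}.
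Both are impossible at an unsuccessful iteration.
\end{proof}

The Lipschitz bound is applied only to points of $C$, so nothing needs to be assumed on $f$ outside $\Omega$.
Density serves only to find a refining direction close to $\bv$.
When $\bv$ is itself a refining direction, one may take $\br=\bv$, and the same proof gives~\cite[Theorem~2]{CatMADS} for feasible centers.

\subsection{Infeasible poll centers with a feasible limit}
\label{sec:counter}

One situation lies outside Theorem~\ref{thm:main}: infeasible incumbents may converge to a feasible point.
That point is a global minimizer of $h$, but the next result shows that it need not be stationary for $f$.
The situation was already set apart by Audet and Dennis~\cite{AuDe2009}, who study it under an additional constraint qualification.

The examples below have one continuous variable, no integer variable and a single category, so the categorical and extended polls are empty.
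Every quantitative poll uses the two steps $\pm\Delta_{(k)}$, which are multiples of $\delta_{(k)}$ by~\eqref{eq:sizes}.
The refining directions of any refining subsequence therefore cover the unit sphere $\{-1,1\}$.

\begin{proposition}[Necessity of feasible poll centers]
\label{prop:counter}
Part~i) of Theorem~\ref{thm:main} is false if the centers are allowed to be infeasible, even when the objective and constraint functions are affine.
\end{proposition}

\begin{proof}
Take $\X=[0,1]$, $f(x)=-x$ and $g(x)=\frac13-x$, so that $\Omega=[\frac13,1]$.
Start from the known points $0$ and $1$ with $\Delta_{(0)}=1$, and use no search.

The feasible incumbent is always the global minimizer $1$.
Its poll produces the known point $0$ when $\Delta_{(k)}=1$, and a worse feasible point when $\Delta_{(k)}\le\frac12$.
On $[0,\frac13)$, both $f$ and $h$ are strictly decreasing, so $x_\infe$ is the largest known infeasible point.
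Thus, for $k=0$ and whenever $\Delta_{(k)}\le\frac12$, iteration $k$ is dominating (D) if $x_\infe+\Delta_{(k)}<\frac13$, and unsuccessful (U) otherwise.
The run begins as follows.
\begin{center}
\begin{tabular}{lcccccccc}
\toprule
$k$            & 0 & 1   & 2   & 3   & 4   & 5   & 6   & 7   \\
\midrule
$x_\infe$      & 0 & 0   & 0   & 0.2 & 0.2 & 0.2 & 0.3 & 0.3 \\
$\Delta_{(k)}$ & 1 & 0.5 & 0.2 & 0.5 & 0.2 & 0.1 & 0.2 & 0.1 \\
Outcome        & U & U   & D   & U   & U   & D   & U   & U   \\
\bottomrule
\end{tabular}
\end{center}
In seven iterations, the pair $(\frac13-x_\infe,\Delta_{(k)})$ goes from $(\frac13,1)$ to $(\frac1{30},\frac1{10})$.
The update of this pair commutes with division by ten, so the pattern repeats.
For every $j\ge0$, iteration $7j$ is unsuccessful with $x_\infe=\frac13(1-10^{-j})$ and $\delta_{(7j)}=10^{-2j}$.
These centers form a refining subsequence with refined point $x_\star=\frac13\in\Omega$.
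The direction $v=1$ is hypertangent to $\Omega$ at $x_\star$, and yet $f_\star^\circ(x_\star;1)=-1$.
\end{proof}

The statement is not rescued by following the feasible incumbent whenever there is one, because a run may never find a feasible point.
To see this, take $\X=[-1,1]$ and $f(x)=-x$.
Let $g(x)=-x$ if $x\ge0$ or if $x=-10^{-j}$ for an integer $j\ge0$, and let $g(x)=2$ elsewhere, so that $\Omega=[0,1]$.
Start from $-1$ with $\Delta_{(0)}=0.1$.
The search is empty unless $x_\infe=-10^{-j}$ and $\Delta_{(k)}=10^{-j-2}$, in which case it evaluates the dominating mesh point $-10^{-j-1}$.
By induction, $\Delta_{(k)}\le|x_\infe|/5$ throughout, so every poll point in $\X$ has $g=2$ and every poll fails.
The centers of the unsuccessful iterations form a refining subsequence with refined point $0\in\Omega$.
Once more, $v=1$ is hypertangent and $f_\star^\circ(0;1)=-1$.

\section{Discussion}
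\label{sec:discussion}

This work derives the convergence theorem of \catmads from inequality~\eqref{eq:descent} and the definition of an unsuccessful iteration.
The two-stage scheme behind~\cite{CatMADS} requires a theorem on refining directions, the openness of the hypertangent cone, the continuity of the generalized derivative on that cone, and a second limit over the directions.
Its conclusions are then stated separately for $f$ and for $h$.
None of these intermediate results is needed here.
Nor does the proof construct a subsequence of directions tending to $\bv$, as in~\cite{FaLiLuRi2014}, or take a limit of difference quotients along the iterations.
The reason is that~\eqref{eq:descent} holds on a whole neighborhood, so a single poll point yields the contradiction.

The examples of Section~\ref{sec:counter} mark the limit of the theorem.
The guarantee on $f$ comes from the feasibility of the poll centers, and the feasibility of their limit cannot replace it.

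\end{document}
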